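# A Short Proof of a 9-Approximation for Metric Data Placement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the data placement problem, unit-length data objects are to be stored in caches of bounded capacity, and each client fetches the object it needs from a cache that holds it. The caches and clients lie in a metric space, and the objective is the sum of the storage and access costs. Baev, Rajaraman and Swamy proved that the natural LP relaxation of this problem can be rounded in polynomial time at a loss of a factor of 10.

We give a short proof of their theorem, with the factor 9 in place of 10. The algorithm is a reduced form of the iterative rounding method of Krishnaswamy, Li and Sandeep, and has a single update rule. Its analysis consists of two short lemmas, and the only outside tools are linear programming and the total unimodularity of bipartite incidence matrices.

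The same proof allows a bound on the number of copies of each object. With two formulas changed, it gives the ratio $1+2e+\epsilon$ for every fixed $\epsilon>0$, which is within $\epsilon$ of the recent guarantee of Etesami.

## 1 Introduction

A network can serve requests for a data object more cheaply if it keeps copies near the nodes that ask for it. Storage is limited, however, so a copy of one object takes up room that another could have used. The *data placement problem* [1, 2] asks for the cheapest way to share this room.

An instance consists of a set $\mathcal F$ of caches, a set $\mathcal O$ of objects and a set $\mathcal D$ of clients. Cache $i$ has room for $u_i\in\mathbb Z_{\ge0}$ objects, and storing object $o$ there costs $f_i^o\ge0$. Client $j$ has demand $d_j\ge 0$ for one object $o(j)$, and pays $d_jc_{ij}$ to fetch it from cache $i$. Here $c$ is a metric on $\mathcal F\cup\mathcal D$, in which distinct points may be at distance zero. A solution stores at most $u_i$ objects in each cache $i$, and assigns each client $j$ to a cache that holds $o(j)$. We seek a solution of least total storage and access cost.

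**Our results and techniques.** The main theorem of Baev, Rajaraman and Swamy [2, Theorem 3.5] is a 10-approximation algorithm for this problem, whose guarantee holds against the natural LP relaxation. We prove it in a slightly stronger form (Theorem 3.3). If an optimal LP solution has storage cost $S^*$ and access cost $A^*$, then we find, deterministically and in polynomial time, a solution that respects all capacities and costs at most $S^*+9A^*$.

For each object we maintain disjoint *reserved* sets of caches, and require a copy of the object in each of them. These sets give every client an upper bound on its eventual access distance, and we let the LP pay such a bound as a *penalty* instead of serving the client. If the LP places a whole unit of an object on the caches that some client prefers to its penalty, we reserve that set of caches, discard the reserved sets that it meets, and solve again. One lemma shows that this never raises a penalty. A second shows that when there is no such client, the LP solution is already an integral placement.

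Section 4 gives two extensions, neither of which is needed for the main theorem. We do not treat the connected variant or the variant with non-uniform object lengths, which are also studied in [2].

**Related work.** The first constant ratio, 20.5, is due to Baev and Rajaraman [1]. The 10-approximation of [2] consolidates demands by the method of Charikar, Guha, Tardos and Shmoys [3], computes a half-integral solution by a min-cost flow, clusters again, and finishes with a second flow.

Swamy [11] showed that data placement is a special case of the matroid median problem of Krishnaswamy et al. [7], and refined the two-stage approach to obtain the ratio 8. Charikar and Li [4] gave a 9-approximation for matroid median. They consolidate demands, give each remaining client a bundle of facilities, match the bundles greedily, and sample an integral solution that respects the bundles and the matched pairs. Krishnaswamy, Li and Sandeep [8] reached 7.081 by iterative rounding, for matroid median without opening costs. Their framework was developed further by Gupta, Moseley and Zhou [6].

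The best ratio that we know of for data placement is $1+2e\approx6.44$, due to Etesami [5]. His algorithm builds a greedy partition into balls at each of a geometric sequence of scales, joins consecutive scales in a layered network, and minimizes a convex surrogate cost over circulations. As in our result, the storage cost is paid only once.

### 1.1 Relationship with earlier proofs

Our proof is closest to [8], and takes three ideas from there:

- re-solve an LP that places a unit of opening in each set of a disjoint family;
- charge a client a flat price for the demand that is not served in a ball around it;
- let a smaller ball displace the larger ones that it meets.

To carry these out, [8] duplicates facilities, rounds distances to powers of a constant, and records for each client a status, a radius level, and an inner and an outer ball. A comparison of levels decides whether a ball may enter the family. The final distance of a client is bounded by following the balls that successively displaced one another, an argument called "ball-chasing" in [6].

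What we add is to *compute the flat price from the current family*, by formula (4) below. The family is then the entire state of the algorithm. A ball that fills up can always enter it, so the levels, the rounded distances and the entry test all disappear. Ball-chasing becomes one inequality about a single step. Each LP solution also remains feasible, unchanged, for the next LP, and no facility is duplicated.

In contrast to [2, 4, 11], there is no consolidation of demands and no intermediate half-integral or paired structure. In contrast to [5], there is no hierarchy of scales and no network to construct. The saving is in the proof rather than in the running time: we solve up to $|\mathcal F||\mathcal D|+1$ linear programs, whereas [2] and [5] solve one, followed by at most two flow problems.

## 2 An LP relaxation

We discard objects that have no client, and assume that $\sum_iu_i\ge|\mathcal O|$, which is exactly the condition for a solution to exist. The relaxation of [1, 2] has a variable $y_i^o$ for storing $o$ in $i$, and a variable $x_{ij}$ for assigning $j$ to $i$:

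$$
\begin{aligned}
\min\quad & \sum_{i,o} f_i^oy_i^o+\sum_{i,j}d_jc_{ij}x_{ij} &&&& \text{(P)}\\
\text{s.t.}\quad & \sum_i x_{ij}=1 &&\forall j && (1)\\
& x_{ij}\le y_i^{o(j)} &&\forall i,j && (2)\\
& \sum_o y_i^o\le u_i &&\forall i && (3)\\
& x,y\ge0 .
\end{aligned}
$$

In [2], constraint (1) is written with $\ge$, which gives the same optimum. Let $(x^*,y^*)$ be an optimal solution, and let $S^*$ and $A^*$ be the two sums in its objective value. Then $\mathit{OPT}=S^*+A^*$ is a lower bound on the cost of every solution.

For $B\subseteq\mathcal F$, write $y^o(B)=\sum_{i\in B}y^o_i$. If $B$ is nonempty, let $c(j,B)=\min_{i\in B}c_{ij}$, and let $\Delta(B)=\max_{i,i'\in B}c_{ii'}$ be its diameter.

We use two textbook facts [9]. First, an optimal extreme point of a rational LP with a nonempty bounded feasible region can be found in polynomial time. The second is the integrality of bipartite transportation problems.

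**Fact 2.1** ([9, Chapter 19]) *Let $M$ be a 0/1 matrix whose rows fall into two classes, such that each column has at most one 1 in each class. Then $M$ is totally unimodular. Hence a polyhedron defined by $y\ge0$ and by integer upper or lower bounds on the entries of $My$ has only integral extreme points.*

## 3 The rounding procedure

### 3.1 Overview of the algorithm

Suppose that we require a copy of $o(j)$ somewhere in a set $B$ of caches. Client $j$ can then be served within distance $c(j,B)+\Delta(B)$. If the sets required for each object are disjoint, then these requirements and the capacities define an integral polytope, by Fact 2.1.

To keep the sets disjoint, we may later have to give up $B$ for a set that meets it. We therefore charge $j$ one more diameter, $c(j,B)+2\Delta(B)$. The extra diameter pays for the exchange whenever the new set has at most half the diameter of $B$. The constant 9 is chosen so that this always holds.

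### 3.2 Reserving sets of caches

For each object $o$ we maintain a nonempty family $\mathcal R_o$ of pairwise disjoint, nonempty subsets of $\mathcal F$. Initially $\mathcal R_o=\{\mathcal F\}$. The current families determine, for each client $j$, a *penalty* $\pi_j$ and a set $N_j$ of *near* caches:

$$
\pi_j=\min_{B\in\mathcal R_{o(j)}}\bigl(c(j,B)+2\Delta(B)\bigr),
\qquad
N_j=\{i\in\mathcal F:\ 9c_{ij}<\pi_j\}.
\tag{4}
$$

They also determine the following LP. In it, a client may send demand outside $N_j$ at the unit price $\pi_j$, whatever is stored there.

$$
\begin{aligned}
\min\quad & \sum_{i,o} f_i^oy_i^o+\sum_{i,j}d_j\min(9c_{ij},\pi_j)\,x_{ij} && (\mathrm P_{\mathcal R})\\
\text{s.t.}\quad & x_{ij}\le y_i^{o(j)} &&\forall j,\ i\in N_j\\
& y^o(B)\ge1 &&\forall o,\ B\in\mathcal R_o\\
& (1),\ (3),\ x,y\ge0 .
\end{aligned}
$$

**Step I: Solving the LP.** Compute an optimal extreme point $(x,y)$ of $(\mathrm P_{\mathcal R})$.

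**Step II: Reserving a set.** If some client $j$ has $y^{o(j)}(N_j)\ge1$, then delete from $\mathcal R_{o(j)}$ all sets that meet $N_j$, and insert $N_j$. Recompute (4) and return to Step I.

If there is no such client, stop. Store $o$ in $i$ whenever $y_i^o\ge1$, and assign each client to a nearest copy of its object.

### 3.3 Analysis

**Lemma 3.1** *When Step II reserves a set for client $j$, no penalty increases, and so no set $N_k$ grows. Moreover, $N_j$ loses at least one cache.*

**Proof.** Let $N$ be the set inserted, that is, $N_j$ before the step. It is nonempty since $y^{o(j)}(N)\ge1$. Put $r=\max_{i\in N}c_{ij}$, so that $\Delta(N)\le2r$.

Let $B$ be a deleted set. Since $B$ meets $N$, we have $c(j,B)\le r$. So, before the step, (4) gives
$$
9r<\pi_j\le r+2\Delta(B).
$$
Thus $\Delta(B)>4r\ge2\Delta(N)$. Using again that $B$ meets $N$, we get for every client $k$
$$
c(k,N)+2\Delta(N)\ \le\ c(k,B)+\Delta(B)+2\Delta(N)\ \le\ c(k,B)+2\Delta(B).
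$$
Every term that leaves a minimum in (4) is therefore at least the term that enters it, and no penalty increases.

After the step, $\pi_j\le c(j,N)+2\Delta(N)\le5r\le 9r$. Hence a cache of $N$ at distance $r$ from $j$ is no longer in $N_j$. ∎

**Lemma 3.2** *Let $(x,y)$ be an extreme point of $(\mathrm P_{\mathcal R})$ with $y^{o(j)}(N_j)<1$ for every client $j$. Then $y$ is integral.*

**Proof.** The vector $y$ lies in the polytope $Q$ defined by nonnegativity, by (3), and by the constraints $y^o(B)\ge1$ for all $o$ and $B\in\mathcal R_o$. Each variable occurs in one capacity constraint and, by disjointness, in the constraint of at most one reserved set. So the extreme points of $Q$ are integral, by Fact 2.1.

Suppose that $y$ is not integral. Then $y\pm\delta\in Q$ for some $\delta\ne0$. We construct a corresponding perturbation $\xi$ of $x$. Fix a client $j$. For $i\in N_j$, write $x_{ij}=t_{ij}y_i^{o(j)}$ with $t_{ij}\in[0,1]$, and set $\xi_{ij}=t_{ij}\delta_i^{o(j)}$. Since $\sum_{i\in N_j}x_{ij}\le y^{o(j)}(N_j)<1$, some $i'\notin N_j$ has $x_{i'j}>0$. Set $\xi_{i'j}=-\sum_{i\in N_j}\xi_{ij}$, and set $\xi_{ij}=0$ for all remaining $i$.

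For small $\eta>0$, both points $(x,y)\pm\eta(\xi,\delta)$ are feasible. Indeed, their $y$-parts lie in $Q$, the sums (1) are unchanged, the relations $x_{ij}=t_{ij}y_i^{o(j)}$ persist for $i\in N_j$, and each $x_{i'j}$ stays positive. This contradicts the extremality of $(x,y)$. ∎

**Theorem 3.3** *There is a deterministic polynomial-time algorithm that, given a feasible instance of the data placement problem (with metric distances and unit-length objects), returns a solution of cost at most $S^*+9A^*\le9\cdot\mathit{OPT}$.*

**Proof.** The point $(x^*,y^*)$ is feasible for the first LP, because every object has a client, so that (1) and (2) imply $y^o(\mathcal F)\ge1$. Its objective value there is at most $S^*+9A^*$.

When Step II reserves a set, Lemma 3.1 shows that no objective coefficient increases, and that the only new constraint is that of the inserted set. The current $(x,y)$ satisfies this constraint by the choice of $j$. So every LP that we solve is feasible, and has optimum at most $S^*+9A^*$.

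By Lemma 3.1, each reservation decreases $\sum_j|N_j|$, so there are at most $|\mathcal F||\mathcal D|$ reservations. Each LP has a bounded feasible region, and has polynomial size because (4) computes the penalties directly from the input distances. The algorithm thus runs in polynomial time.

Consider the last solution $(x,y)$. By Lemma 3.2, $y$ is integral. The placement that we return therefore respects the capacities, by (3), and has storage cost at most $\sum_{i,o}f_i^oy_i^o$. For each client $j$, the set $B$ that attains $\pi_j$ contains a copy of $o(j)$. So $j$ is served within distance $c(j,B)+\Delta(B)\le\pi_j$, and the total cost is at most
$$
\sum_{i,o}f_i^oy_i^o+\sum_jd_j\pi_j. \tag{5}
$$
Finally, $y^{o(j)}(N_j)$ is a nonnegative integer less than 1, so it is 0. Hence $x$ sends all of $j$'s demand outside $N_j$, where the unit price is $\pi_j$. Thus (5) is exactly the optimum of the last LP, which is at most $S^*+9A^*$. ∎

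## 4 Extensions

Throughout this section, distances are metric and objects have unit length, as before.

**The $k$-median variant.** Suppose, as in [2, Section 5], that object $o$ may be stored in at most $k_o$ caches, where $k_o$ is a positive integer. Add the constraints $y^o(\mathcal F)\le k_o$ to (P), to $(\mathrm P_{\mathcal R})$ and to $Q$. Only the integrality of $Q$ needs to be checked again.

View each constraint of $Q$, other than nonnegativity, as a set of pairs $(i,o)$. The capacity constraints form one laminar family, meaning that any two of its sets are disjoint or nested. The reserved sets and the new constraints form another. The incidence matrix of a union of two laminar families is totally unimodular [10, Section 41.4], so $Q$ is integral.

**Theorem 4.1** *There is a deterministic 9-approximation algorithm for metric data placement with unit-length objects and a bound on the number of copies of each object.*

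**A smaller ratio.** A randomly shifted geometric scale, as used in [8] and [5], brings our ratio arbitrarily close to that of [5]. Fix a rational constant $\tau>1$ and a shift $\sigma>0$. For $t>0$, let $\langle t\rangle$ be the least number of the form $\sigma\tau^m$, $m\in\mathbb Z$, that is at least $t$. Put $\langle0\rangle=0$ and $g(t)=\frac{\tau}{\tau-1}\langle t\rangle$. Then $g$ is nondecreasing, $g(t)\ge t$, and
$$
g(s)<g(t)\quad\Longrightarrow\quad t+g(s)\le\Bigl(1-\frac1\tau\Bigr)g(t)+\frac1\tau\, g(t)=g(t). \tag{6}
$$

**Theorem 4.2** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm that, given a feasible instance of metric data placement with unit-length objects, returns a solution of cost at most $S^*+(1+2e+\epsilon)A^*$.*

**Proof.** In (4) and $(\mathrm P_{\mathcal R})$, replace $2\Delta(B)$ by $g(\Delta(B))$, and $9c_{ij}$ by $c_{ij}+g(2c_{ij})$.

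In the proof of Lemma 3.1, a deleted set $B$ now satisfies $r+g(2r)<\pi_j\le r+g(\Delta(B))$. So $g(\Delta(N))\le g(2r)<g(\Delta(B))$, and (6) gives
$$
c(k,N)+g(\Delta(N))\le c(k,B)+\Delta(B)+g(\Delta(N))\le c(k,B)+g(\Delta(B)).
$$
After the step, $\pi_j\le r+g(2r)$, so $N_j$ loses a cache. Thus Lemma 3.1 still holds, and Lemma 3.2 is unaffected. Since $g(t)\ge t$, the proof of Theorem 3.3 yields a solution of cost at most
$$
S^*+A^*+\sum_{i,j}d_jx^*_{ij}\,g(2c_{ij}). \tag{7}
$$

It remains to choose $\sigma$. If $\sigma=\tau^\theta$ with $\theta$ uniform in $[0,1)$, then $\log_\tau(\langle t\rangle/t)$ is uniform in $[0,1)$ for each $t>0$. Hence $\mathbb E[g(t)]=\tau t/\ln\tau$, and some shift makes (7) at most $S^*+(1+2\tau/\ln\tau)A^*$.

If all $c_{ij}$ are zero, any shift will do. Otherwise, decrease this shift continuously until $\langle2c_{ij}\rangle=2c_{ij}$ for some $c_{ij}>0$. This does not increase (7), and the resulting scale is the one given by $\sigma=2c_{ij}$. So it suffices to try these at most $|\mathcal F||\mathcal D|$ rational shifts and keep the best solution. For fixed $\tau$, all numbers involved have polynomial length. Taking $\tau$ close enough to $e$ gives $2\tau/\ln\tau\le2e+\epsilon$. ∎
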